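# The Cost of Optimal Reactive Coordination

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a General Ordered Response task, agents with a global clock and bounded message delays must react to spontaneous triggers in a prescribed partial order, with some actions simultaneous. Ben-Zvi and Moses characterized the earliest possible response times. This paper asks what deterministic protocols must communicate and compute in order to attain them.

For every fixed task whose triggers occur at distinct agents, the message length required in the worst case over networks of diameter at most $D$ is $N\log_2 D+O(1)$ bits, not counting the sending time. Here $N$ is an explicit count of paths in the task. Allowing a constant-factor slowdown replaces $\log_2 D$ by $\log_2\log_2 D$, but leaves $N$ unchanged. The required length can be exponential in the number of agents.

For computation we prove a dichotomy over minor-closed classes of network topologies. Deciding whether a response can be performed by a deadline given in unary takes polynomial time if the biconnected components have bounded size, and is coNP-complete otherwise. Thus trees admit a polynomial-time optimal protocol, while rings do not unless P = NP.

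## Categories and Subject Descriptors

[**Theory of computation**]: Distributed algorithms; [**Artificial intelligence**]: Multi-agent coordination

## 1. INTRODUCTION

Bounds on transmission times let one agent vouch for another. An agent that is sure to reach $i$ by time $t$ can tell others so, and they need not wait to hear from $i$. Ben-Zvi and Moses captured sequences of such assurances by causal structures called *centipedes*, *brooms* and *centibrooms*, and related them to nested and common knowledge [5, 6, 7]. Their *General Ordered Response* problem (GOR) prescribes a partial order on clusters of simultaneous responses. A response must wait until there is a centibroom for every path that leads to it from a trigger, and under a full-information protocol it need wait no longer [7].

For the distributed snapshot task, which has a single cluster, they give a protocol whose messages consist of one timestamp. It is natural to ask whether optimal coordination is always this cheap.

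EXAMPLE 1. *A blackout alarm sets off the restart of a power grid. The restart has $k$ stages, with two substations in each. Neither substation of a stage may switch on before both substations of the previous stage do, and the main plant comes last. Every unit should switch on as early as the actual message delays permit. What must the messages say?*

We call this task the *ladder* with $k$ rungs. One might expect one timestamp per substation to suffice, recording the best guarantee known for it. But the optimal response time is a maximum over paths of a minimum over centibrooms, and different paths through one substation may be vouched for by different agents. We show that in the worst case the ladder requires $2^{k+1}-2$ timestamps.

More generally, we associate with each task whose triggers occur at distinct agents a *prefix number* $N$. When no agent has two roles, it counts the paths in the Hasse diagram that lead from a trigger to a non-maximal cluster. Apart from the sending time and a number of bits that depends only on the task, $N$ timestamps per message suffice on every network and are necessary on some. A constant-factor slowdown allows shorter timestamps, but not fewer of them.

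EXAMPLE 2. *The substations are connected along a line, and run software that executes any given restart plan optimally. Plans may involve a substation several times. The operator now joins the two ends of the line by one more link. Can the software be adapted?*

If it is to run in polynomial time, then not unless P = NP. Optimal response is tractable on trees, and is coNP-hard on rings even when all channels have the same bound. We locate the boundary for all minor-closed classes of topologies.

The closest earlier results describe optimal behavior in terms of full information. Besides [5, 6, 7], these include the work of Gonczarowski and of Gonczarowski and Moses on explicit timing constraints [10, 11]. We know of no earlier lower bound on the message length or local computation that optimal GOR requires. Such questions have been studied for agreement in the presence of failures. Moses and Tuttle showed that optimal simultaneous action can require NP-hard computations [14], and Alpturer et al. study optimality under limited information exchange [2, 3]. In our setting nothing fails. Our count of timestamps is in the spirit of Charron-Bost's bound on the size of logical clocks [8].

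We also draw on the subword order, which Parikh and Krasucki connected to levels of knowledge [15]. Comparing subword closures of nondeterministic automata is coNP-complete [4, 12], and our reductions share with those proofs the encoding of truth assignments as words. What is new is realizing the encoding with centipedes on a ring or on a network with two hubs.

Section 2 reviews the model. Section 3 defines the prefix number and presents the protocol, and Section 4 proves the matching lower bounds. Section 5 establishes the dichotomy, and Section 6 concludes.

## 2. BACKGROUND

### 2.1 Synchronous networks

A network is a strongly connected directed graph of agents in which each channel $(v,v')$ has an integer bound $b(v,v')\ge1$. Write $\delta$ for the weighted distance. The *diameter* is the largest value of $\delta$. For a *group* (a nonempty set of agents) $G$, let $\mathsf{Rad}(v,G)=\max_{i\in G}\delta(v,i)$.

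Agents know the network and the time, and follow deterministic protocols. At each time in $\mathbb N$ an agent receives messages and inputs, may act, and sends at most one message on each outgoing channel. A message arrives labelled with its sending time, and we do not charge for the label. The *message length* of a protocol is the logarithm of the largest number of different messages, silence included, that it can send on a given channel at a given time. Logarithms are to base 2.

A *behavior* of the environment specifies when, if ever, each trigger occurs. It also specifies a delay between $1$ and $b(v,v')$ for each channel and sending time. Channels need not be FIFO. A message is *early* if its delay is less than the bound. When we describe a behavior, all messages not mentioned take their full bounds.

A *node* is an agent-time pair $\langle v,s\rangle$. Given a behavior, let $\leadsto$ be the reflexive and transitive closure of two kinds of steps:

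- $\langle v,s\rangle\to\langle v,s+1\rangle$; and
- $\langle v,s\rangle\to\langle v',s+d\rangle$, where $d$ is the delay on $(v,v')$ at time $s$.

This is the *syncausality* relation of [7] for a protocol that always sends on all channels. It contains the syncausality relation of every other protocol under the same behavior. Note that $\langle v,s\rangle\leadsto\langle v',s+\delta(v,v')\rangle$ always holds.

### 2.2 Responses and centibrooms

A *response ordering* $\mathsf{Ro}$ is a preorder $\preceq$ on a finite set of triggers and responses, in which nothing else precedes a trigger. Each response belongs to an agent. A trigger $e$ occurs at most once, at an agent $i_e$ and a time $t_e$. We assume throughout that the agents $i_e$ are distinct, and that every response $\alpha$ is preceded by some trigger. The triggers preceding $\alpha$ form its *base*.

A protocol *solves* $\mathsf{Ro}$ if each response is performed, once, in exactly those runs in which its whole base occurs, and the times of events weakly respect $\preceq$.

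A *cluster* is an equivalence class of responses under $\preceq$. Write $I(S)$ for the group acting in a cluster $S$. A *word* is a finite sequence of groups, called its *letters*. A *path to* $\alpha$ is a sequence $e\prec S_1\prec\dots\prec S_k$ of a trigger and clusters, with $\alpha\in S_k$. Its word is $\{i_e\}I(S_1)\cdots I(S_k)$.

DEFINITION 1 (CENTIBROOM [7]). *A node $\langle v,s\rangle$ **covers** $G$ by time $t$ if $s+\mathsf{Rad}(v,G)\le t$. A **centibroom** for $(e,G_1\cdots G_k)$ by time $t$ is a sequence*
$$\langle i_e,t_e\rangle=\theta_0\leadsto\theta_1\leadsto\dots\leadsto\theta_k$$
*in which $\theta_h$ covers $G_h$ by $t$, for $h=1,\dots,k$.*

Let $\tau(e,w)$ be the least time by which there is a centibroom for $(e,w)$, or $\infty$ if $e$ does not occur. Let $\tau(\alpha)$ be the maximum of $\tau(e,w)$ over all paths to $\alpha$. The leading letter $\{i_e\}$ of a path's word does not affect these values, since $\theta_0$ covers it.

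THEOREM 1 ([7, Theorem 6]). *No protocol solving $\mathsf{Ro}$ performs a response $\alpha$ before time $\tau(\alpha)$.*

That this bound is attainable is stated in [7], and also follows from Theorem 2 below.

DEFINITION 2 (OPTIMALITY). *Let $\rho\ge1$. A protocol solving $\mathsf{Ro}$ is **$\rho$-optimal** if, under every behavior, it performs each response $\alpha$ whose base occurs by time $t_0+\rho(\tau(\alpha)-t_0)$, where $t_0$ is the time of the first trigger in that base. It is **optimal** if it is 1-optimal.*

For a fixed trigger $e$, call a node an *anchor* if it is $\langle i_e,t_e\rangle$ or if an early message arrives at it. The special role of early deliveries is familiar from [5, 10]. We use it in the following form.

LEMMA 1. *If there is a centibroom for $(e,w)$ by time $t$, then there is one consisting of anchors.*

PROOF. Fix a chain of steps through $\theta_0,\dots,\theta_k$. Replace each $\theta_h=\langle v,s\rangle$ by the last anchor $\langle v',s'\rangle$ at or before it on the chain. No early message lies between the two, so $s'+\delta(v',v)\le s$. By the triangle inequality, the anchor covers whatever $\theta_h$ covers. □

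## 3. PREFIXES & AN OPTIMAL PROTOCOL

Write $G_1\cdots G_k\sqsubseteq H_1\cdots H_l$ if there is a nondecreasing map $\varphi$, called an *embedding*, with $G_h\subseteq H_{\varphi(h)}$ for all $h$. Taking the nodes $\theta_{\varphi(h)}$ of a centibroom shows that $u\sqsubseteq w$ implies $\tau(e,u)\le\tau(e,w)$.

A word is *reduced* if no letter is contained in an adjacent one. Deleting such a letter gives a $\sqsubseteq$-equivalent word, so every word has a reduced form. Part (a) below is a case of the normal form for simple regular expressions [1]. We include its short proof.

LEMMA 2. *(a) If $u$ and $w$ are reduced and $u\sqsubseteq w\sqsubseteq u$, then $u=w$.*

*(b) If $u\bar u$ is reduced and $u\bar u\sqsubseteq u'\bar u$, then $u\sqsubseteq u'$.*

PROOF. (a) Let $\varphi$ embed a reduced word $G_1\cdots G_k$ into itself. If $h$ is the largest index with $\varphi(h)>h$, then $h<k$ and $\varphi(h)\le\varphi(h+1)\le h+1$. Hence $G_h\subseteq G_{h+1}$, a contradiction. Symmetrically, $\varphi(h)<h$ is impossible. So the embeddings between $u$ and $w$ are mutually inverse. Being nondecreasing, both are the identity.

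(b) Let $\varphi$ embed $u\bar u=G_1\cdots G_k$ into $u'\bar u$, and put $d=|u'|-|u|$. If $u$ is empty or $\varphi(|u|)\le|u'|$, we are done. Otherwise take the largest $h\ge|u|$ with $\varphi(h)>h+d$. As before, $h<k$ and $\varphi(h)=h+1+d$. The letter at this position of $u'\bar u$ is $G_{h+1}$, so again $G_h\subseteq G_{h+1}$. □

Let $W_\alpha$ consist of the pairs $(e,w)$ such that $w$ is $\sqsubseteq$-maximal among the reduced words of the paths from $e$ to $\alpha$. The first letter of such a word contains $i_e$, and
$$\tau(\alpha)=\max_{(e,w)\in W_\alpha}\tau(e,w).$$

DEFINITION 3 (PREFIX NUMBER). *A **prefix** of $\mathsf{Ro}$ is a pair $(e,u)$ such that $u$ is a proper initial segment of $w$, for some $\alpha$ and some $(e,w)\in W_\alpha$. It is **trivial** if $u$ is the empty word $\varepsilon$ or the single letter $\{i_e\}$. The **prefix number** $N$ is the number of nontrivial prefixes.*

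If all triggers and responses belong to different agents, then the words in $W_\alpha$ are those of the Hasse paths to $\alpha$. This gives the description in the introduction. For instance, a sequence of $k$ disjoint clusters following a trigger at a further agent has $N=k-1$. The revolt in Example 2 of [7] has $N=6$, and the ladder has $N=2+4+\dots+2^k$.

THEOREM 2 (TIMESTAMP PROTOCOL). *Fix $\mathsf{Ro}$ and $\rho>1$. Every network of diameter at most $D$, where $D\ge2$, has an optimal protocol of message length at most $N\log D+O(1)$, and a $\rho$-optimal protocol of message length at most $N\log\log D+O(1)$. The constants depend only on $\mathsf{Ro}$ and $\rho$.*

PROOF. We treat optimality as the case $\rho=1$. At time $s$, timestamps will be drawn from a set $Y_s$. For $\rho=1$, let $Y_s$ contain all integers $y\ge s$. For $\rho>1$, put $m=1+\lceil2/(\rho-1)\rceil$ and
$$Y_s=\{y\ge s:\ 2^j\mid y\text{ and }y-s\le m2^j\text{ for some }j\ge0\}.$$
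In both cases $Y_{s'}\cap[s,\infty)\subseteq Y_s$ whenever $s'\le s$.

Let $R(\langle v,s\rangle,G)$ be the least element of $Y_s$ that is at least $s+x$, where $x=\mathsf{Rad}(v,G)$. Then
$$s+x\le R(\langle v,s\rangle,G)\le s+\rho x.\tag{1}$$
To see this for $\rho>1$, take the least $j\ge0$ with $x\le(m-1)2^j$ and round $s+x$ up to a multiple of $2^j$. The result is in $Y_s$. The rounding adds nothing if $j=0$, and less than $2^j<2x/(m-1)\le(\rho-1)x$ otherwise.

Let $\hat\tau(e,G_1\cdots G_k)$ be the minimum of $\max_hR(\theta_h,G_h)$ over all sequences $\langle i_e,t_e\rangle\leadsto\theta_1\leadsto\dots\leadsto\theta_k$. Since $R$ is monotone in $G$, $\hat\tau$ is monotone under $\sqsubseteq$. So its maximum $\hat\tau(\alpha)$ over all paths to $\alpha$ equals its maximum over $W_\alpha$.

The value $\hat\tau(\alpha)$ is finite exactly when the base of $\alpha$ occurs, and is no earlier than any trigger in the base. If $\alpha\preceq\alpha'$, then every path to $\alpha$ extends to a path to $\alpha'$, so $\hat\tau(\alpha)\le\hat\tau(\alpha')$. Finally, every node of a centibroom for $\alpha$ has time at least $t_0$, so (1) gives $\hat\tau(\alpha)-t_0\le\rho(\tau(\alpha)-t_0)$. It therefore suffices to show that the protocol of Figure 1 performs each $\alpha$ at time $\hat\tau(\alpha)$.

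```
% step of agent v at time s; all variables are initially ∞
01 for each prefix q:
02    X[q] ← max(s, least of X[q] and the values just received for q);
03 if a trigger e has just occurred at v then X[e,ε] ← s;
04 for each prefix (e,uG), in order of increasing length:
05    X[e,uG] ← min(X[e,uG], max(X[e,u], R(⟨v,s⟩,G)));
06 for each c = (α,e,uG) with (e,uG) in W_α, where i is α's agent:
07    Due[c] ← min(Due[c], max(X[e,u], R(⟨v,s⟩,G)));
08    for each message just received from ⟨v',s'⟩ with Flag[c] true:
09       Due[c] ← min(Due[c], s' + δ(v',i));
10    Flag[c] ← (Due[c] ≤ s + δ(v,i));
11 perform each pending response of v all of whose flags are true;
12 send X and Flag on all outgoing channels.
```

Figure 1: The timestamp protocol

*Timestamps.* After the step at $\langle v,s\rangle$, the value $X[e,G_1\cdots G_k]$ is the minimum of
$$\max\{s,R(\theta_1,G_1),\dots,R(\theta_k,G_k)\}$$
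over all sequences $\langle i_e,t_e\rangle=\theta_0\leadsto\dots\leadsto\theta_k\leadsto\langle v,s\rangle$. This follows by induction on $s$ and then on $k$. Sequences with $\theta_k\ne\langle v,s\rangle$ reach an immediate predecessor of $\langle v,s\rangle$ and are accounted for in line 02. The others are accounted for in line 03 if $k=0$, and in line 05 if $k>0$.

*Flags.* Fix $c=(\alpha,e,w)$ as in line 06, and let $y=\hat\tau(e,w)$. The candidate value in line 07 is at least $y$ by the preceding paragraph. By induction on time, so is the candidate in line 09. Hence $\mathit{Due}[c]\ge y$ everywhere and at all times.

Suppose that $y$ is finite, and let $\langle v,s\rangle$ be the last node of a sequence attaining it. Line 07 sets $\mathit{Due}[c]\le y$ at this node. Since the last letter of $w$ contains $i$, we have $s\le y-\delta(v,i)$. So $v$ sends a true flag at time $y-\delta(v,i)$. The next agent $v'$ on a shortest path to $i$ receives it by time $y-\delta(v',i)$ and sets $\mathit{Due}[c]\le y$. Continuing along the path, $i$ has $\mathit{Due}[c]\le y$ by time $y$. Thus $i$'s flag is true exactly from time $y$ on, and $\alpha$ is performed at $\hat\tau(\alpha)$.

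*Length.* The flags take $O(1)$ bits. So do the trivial prefixes, whose values are $s$ or $\infty$. By (1), every other value lies in $Y_s\cap[s,s+\rho D]$ or is $\infty$. For $\rho=1$ this gives $D+2$ possibilities. For $\rho>1$, each $j$ with $2^j\le\rho D$ contributes at most $m+1$ values, and all larger $j$ together contribute at most one. This gives $O(\log D)$ possibilities. □

## 4. RELATING PREFIXES & MESSAGE LENGTH

We now show that every nontrivial prefix must be paid for. The argument follows the indexing lower bound of one-way communication complexity [13]. An agent, Alice, holds one timestamp for each prefix. Unknown to her, the environment supplies centibrooms for all but one of the words that some response needs, so that a single one of her timestamps determines the response time.

Call the agents mentioned in $\mathsf{Ro}$ *principals*, and all others *auxiliary*. A *relay network* is a complete network in which all bounds equal $D$, except for some smaller bounds on channels from auxiliary agents to principals. These channels are its *legs*. No path consists of two legs, so the distance between two different agents equals the bound on the channel between them.

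THEOREM 3 (PREFIX LOWER BOUND). *Fix $\mathsf{Ro}$ and $\rho\ge1$. For all sufficiently large $D$ there is a network of diameter at most $D$ on which every $\rho$-optimal protocol has message length at least $N\log D-O(1)$ if $\rho=1$, and at least $N\log\log D-O(1)$ if $\rho>1$.*

PROOF. We may assume $N\ge1$. Let $\ell$ be the largest length of a word in any $W_\alpha$. By Lemma 2(a), the nontrivial prefixes can be listed as $q_1,\dots,q_N$ so that $(e,u)$ comes no later than $(e,u')$ whenever $u\sqsubseteq u'$. For each $q_j=(e,u)$, choose a response $\alpha_j$ and a nonempty word $\bar u$ with $(e,u\bar u)\in W_{\alpha_j}$.

Let $Z$ consist of the numbers below $D$ obtained from $2\ell+1$ by iterating $x\mapsto\lfloor\rho x\rfloor+1$. Then $|Z|=D-O(1)$ if $\rho=1$, and $|Z|=\Theta(\log D)$ otherwise. Choose subsets $Z_1,\dots,Z_N$ of size $\lfloor|Z|/N\rfloor$, each lying entirely below the next.

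*The network.* A *track* for $G_1\cdots G_k$ with start $s$ and deadline $x$ consists of new agents $p_1,\dots,p_k$, where $p_h$ has a leg of bound $x-s-h$ to each member of $G_h$. A behavior *activates* the track from an agent $v$ by providing the early messages
$$\langle v,s\rangle\to\langle p_1,s+1\rangle\to\dots\to\langle p_k,s+k\rangle.$$
For $t<D$, the node $\langle p_h,s+h\rangle$ covers a group $G$ of principals by $t$ exactly when $G\subseteq G_h$ and $x\le t$.

The relay network contains two auxiliary agents without legs, Alice and Bob, together with the following tracks:

- for each $q_j=(e,u)$ and each $x\in Z_j$, an *input track* for $u$ with start $0$ and deadline $x$;
- for each $q_j$, a *query track* for its chosen $\bar u$, with start $\ell+1$ and deadline $2\ell+1$;
- for each $(e,w)\in\bigcup_\alpha W_\alpha$, a *side track* for $w$ with start $0$ and deadline $2\ell+1$.

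All leg bounds are positive, since $|u|,|\bar u|\le\ell-1$ and $|w|\le\ell$.

*The behaviors.* For $\vec x\in Z_1\times\dots\times Z_N$ and an index $j$, define $\eta(\vec x,j)$ as follows. All triggers occur at time 0, and every input track is activated from the agent of its trigger. For each $j'$, the input track for $q_{j'}$ with deadline $x_{j'}$ is *selected*: the message from its last activated node reaches Alice at time $\ell$. Alice's message to Bob at time $\ell$ takes one step, and the query track of $q_j$ is activated from Bob. Finally, writing $q_j=(e,u)$ and $w=u\bar u$, the side tracks for $W_{\alpha_j}\setminus\{(e,w)\}$ are activated from the agents of their triggers.

We claim that $\tau(\alpha_j)=x_j$ under $\eta(\vec x,j)$. The selected track for $q_j$, followed by the query track, gives a centibroom for $(e,w)$ by $x_j$. The side tracks supply the other centibrooms by $2\ell+1\le x_j$.

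Conversely, suppose that there is a centibroom for $(e,w)$ by some $t<x_j$. By Lemma 1 we may take its nodes to be anchors. A chain that ends before time $D$ uses no messages other than early ones and those on legs. A leg leads to a principal after time 0, and from there no anchor is reachable. So the centibroom lies on a single route of early messages from $\langle i_e,0\rangle$.

Since triggers occur at distinct agents, this route is a side track or an input track belonging to $e$. A selected input track continues through Alice, Bob and the query track. By time $t$, Alice and Bob cover no letter, and $\langle i_e,0\rangle$ covers only $\{i_e\}$, which is contained in the track's first letter. There are four cases.

1. The route is a side track for some $w'\ne w$. Then $w\sqsubseteq w'$, contradicting the maximality of $w$ by Lemma 2(a).
2. It is an input track with deadline above $t$. Then $u\bar u\sqsubseteq\{i_e\}\bar u$. By Lemma 2(b), $u\sqsubseteq\{i_e\}$, so $q_j$ is trivial.
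3. It is an input track for $q_{j'}=(e,u')$, where $j'\ne j$, with deadline at most $t$. Then $j'<j$. But $u\bar u\sqsubseteq u'\bar u$ gives $u\sqsubseteq u'$, contradicting the order of the list.
4. It is an input track for $q_j$ with deadline at most $t$. This track is not selected, so $w\sqsubseteq u$. By Lemma 2(a), $w=u$, although $\bar u$ is nonempty.

Each case is contradictory, which proves the claim.

*Counting.* Fix a $\rho$-optimal protocol and consider the agents' histories before time $D$ under these behaviors. Those of the input tracks are always the same. Hence what Alice sends to Bob at time $\ell$, possibly silence, is a function $\mu(\vec x)$ of $\vec x$ alone. No other message of hers arrives before $D$. So the history of every agent except Alice depends only on $j$ and $\mu(\vec x)$.

Suppose that $\mu(\vec x)=\mu(\vec y)$ and $x_j<y_j$ for some $j$. Under $\eta(\vec x,j)$, the response $\alpha_j$ is performed by time $\rho x_j<y_j<D$. It is then performed at the same time under $\eta(\vec y,j)$, contradicting Theorem 1. So $\mu$ is injective, and the message length is at least $N\log\lfloor|Z|/N\rfloor$. □

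Combining the last two theorems, we obtain:

COROLLARY 1 (PREFIX THEOREM). *Fix $\mathsf{Ro}$ and $\rho\ge1$. In the worst case over networks of diameter at most $D$, the least message length of a $\rho$-optimal protocol is $N\log D+O(1)$ if $\rho=1$, and $N\log\log D+O(1)$ if $\rho>1$.*

The networks of Theorem 3 have more than $N$ agents. One might therefore hope that polynomially many timestamps, in the size of the network, always suffice. The next theorem rules this out.

THEOREM 4. *For all $m\ge1$ and $\rho\ge1$ there is a network with $16m+5$ agents and diameter $O(\rho2^m)$ on which every $\rho$-optimal protocol for the ladder with $2m$ rungs has message length at least $2^m-1$.*

PROOF. Let the trigger belong to $o$, the responses of rung $h$ to $a_{h,0}$ and $a_{h,1}$, and the last response $\alpha$ to $z$. Identify the maximal paths with strings $xy$, where $x$ and $y$ are $m$-bit numbers written with the least significant bit first. Put
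$$M=2^m,\qquad U=2m+2M+1,\qquad D=\lfloor\rho(U+1)\rfloor+1.$$
The relay network has auxiliary agents $g$, $g'$ and Alice. For each $a_{h,c}$ it also has three *proxies* $p_{h,c}$, $q_{h,c}$ and $q'_{h,c}$, each with a leg of bound 1 to $a_{h,c}$. The trigger occurs at time 0.

A nondecreasing function $f$ from $\{0,\dots,M-1\}$ to itself determines the following early messages.

- All messages to $p_{h,c}$ from its predecessors take $1+c\,2^{(h-1)\bmod m}$ steps. The predecessor is $o$ if $h=1$ and $g'$ if $h=m+1$. Otherwise the predecessors are $p_{h-1,0}$ and $p_{h-1,1}$.
- All messages from $p_{m,c}$ to $g$, and from $p_{2m,c}$ to Alice, take one step.
- For $0\le j<M$, the message from $\langle g,m+1+j\rangle$ reaches $g'$ at time $m+1+M+f(j)$.
- Alice's message to $z$ at time $U$ takes one step.

A chain through the proxies spelling $xy$ first reaches $g$ at time $m+1+x$, and Alice at time $2m+2+M+f(x)+y$. It can therefore reach $z$ before $D$ exactly when $xy$ lies in
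$$L_f=\{xy: f(x)+y<M\}.$$
Different functions give different sets. There are at least $2^{M-1}$ such functions, as those with $f(0)=0$ and increments in $\{0,1\}$ show.

A query $w\in\{0,1\}^{2m}$ adds early messages of delay 1. For each rung $h$, at time $h-1$, there are such messages from $q_{h-1,w_{h-1}}$ (from $o$ if $h=1$) to $q_{h,w_h}$ and to $q'_{h,1-w_h}$. For $h>1$ there are also such messages from both $q'$-proxies of rung $h-1$ to both of rung $h$. At time $2m$ there are such messages from both $q'$-proxies of the last rung to $z$. The resulting routes to $z$ spell exactly the strings other than $w$.

If $w\in L_f$, then every string is spelled by a route, and $\tau(\alpha)\le U+1$. Conversely, a centibroom for the path $w$ by a time $t<D$ must end at $z$. Its chain cannot use a leg, since no $a_{h,c}$ sends early messages. So it visits one proxy of each rung, and only that proxy can cover the rung's letter. The chain therefore spells $w$, and $w\in L_f$.

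It follows that a $\rho$-optimal protocol performs $\alpha$ before $D$ exactly when $w\in L_f$. The history of $z$ before $D$ depends only on $w$ and on Alice's message at time $U$, and that message depends only on $f$. Hence the message determines $L_f$, and with it $f$. □

## 5. CHARACTERIZING TRACTABLE NETWORKS

We turn to local computation, with the task now part of the input. An instance of the *deadline problem* consists of $\mathsf{Ro}$, a network, a response $\alpha$, a time $t$ in unary, and a behavior up to time $t$. The question is whether $\tau(\alpha)\le t$.

A *polynomial-time protocol* for a class of networks is a single algorithm, given $\mathsf{Ro}$, the network and the agent's name, whose step at time $t$ takes time polynomial in $t$ and in the size of these inputs.

The *topology* of a network is its underlying undirected graph. A *block* of a connected graph is a maximal connected subgraph with no cut vertex of its own. The blocks of a tree are its edges, whereas a ring is a single block.

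THEOREM 5 (DICHOTOMY). *Let $\mathcal H$ be a minor-closed class of graphs, and consider the networks with topology in $\mathcal H$.*

*a) If the blocks of the graphs in $\mathcal H$ have bounded size, then the deadline problem is in P, and there is a polynomial-time optimal protocol.*

*b) Otherwise the deadline problem is coNP-complete, even with one trigger and no simultaneous responses. In this case there is no polynomial-time optimal protocol unless P = NP.*

*The conclusions of (b) also hold for two-way rings in which all channels have the same bound.*

Each part rests on a lemma. For the first, fix $e$, a behavior and $t$, and consider only nodes of time at most $t$. Let $F(\varepsilon)$ be the set of nodes reachable under $\leadsto$ from $\langle i_e,t_e\rangle$. Let $F(uG)$ be the set of nodes reachable from those members of $F(u)$ that cover $G$ by $t$. Then $\tau(e,w)\le t$ exactly when $F(w)\ne\emptyset$. Each of these sets is determined by its $\leadsto$-minimal nodes.

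LEMMA 3. *If $F(w)$ is nonempty, then the agents of its minimal nodes lie in one block of the topology $H$.*

PROOF. The set $F(\varepsilon)$ has one minimal node. Assume the claim for $F(u)$, with block $B$. Let $\langle v,s\rangle$ and $\langle v',s'\rangle$ be minimal in $F(uG)$. Both belong to $F(u)$ and cover $G$ by $t$.

Suppose that $v$ and $v'$ share no block. Then they lie in different components of $H-g$, for some third agent $g$. Since $B-g$ is connected, one of these components, say that of $v$, is disjoint from $B$. A chain from a minimal node of $F(u)$ to $\langle v,s\rangle$ must therefore visit $g$. If $\langle g,r\rangle$ is the earliest node of $g$ in $F(u)$, then $\langle g,r\rangle\leadsto\langle v,s\rangle$.

Let $i\in G$. For at least one of our two nodes, call it $\langle v'',s''\rangle$, every path from $v''$ to $i$ visits $g$. Hence
$$s''+\delta(v'',g)+\delta(g,i)=s''+\delta(v'',i)\le t.$$
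The node $\langle g,s''+\delta(v'',g)\rangle$ belongs to $F(u)$, so $r+\delta(g,i)\le t$. Thus $\langle g,r\rangle$ covers $G$ by $t$ and belongs to $F(uG)$. This contradicts the minimality of $\langle v,s\rangle$.

So every two of the agents share a block. Since blocks and cut vertices form a tree, all of them do. □

For the second lemma, identify an agent with the singleton letter containing it. An *$m$-selector* consists of a network, a behavior with one trigger $e$, a time $t$, distinct agents $z,\kappa_1,\dots,\kappa_m$, and a word $\pi$ of singletons, such that for every word $u$ over $z,\kappa_1,\dots,\kappa_m$,
$$\tau(e,\pi u)\le t\iff\text{some }\kappa_j\ (1\le j\le m)\text{ does not occur in }u.\tag{2}$$
Intuitively, $\pi$ forces a centibroom to commit to one of $m$ causally unrelated nodes, the $j$th of which cannot vouch for $\kappa_j$.

LEMMA 4. *In time polynomial in $m$, one can construct an $m$-selector on a two-way ring with equal bounds, and one with topology $K_{2,2m+1}$. In both, $t$ is polynomial in $m$.*

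PROOF. *The ring.* Put $n=m+2$ and let the agents be the residues modulo $2n$. Give all channels the bound $b=m+1$, and put $t=bn-1$. Write $\kappa_j=j+n$ for the agent opposite $j$, and let $z=\kappa_0$. For $s\le m$, the node $\langle j,s\rangle$ covers every agent except $\kappa_j$ by time $t$.

For $1\le j\le m$, define
$$\gamma_j=\langle j+1,\,j-1\rangle,\qquad\lambda_j=\langle j,\,j\rangle.$$
The trigger occurs at $\gamma_1$. The early messages are $\gamma_j\to\lambda_j$ for all $j$, and $\gamma_j\to\gamma_{j+1}$ for $j<m$. So the anchors are the $\gamma_j$ and the $\lambda_j$. No other anchor is reachable from $\lambda_j$, because agent $j$ has no later anchor, and its messages from time $j$ on take $b>m$ steps. Let $\pi=\kappa_2\kappa_3\cdots\kappa_{m+1}$.

Suppose that $\kappa_j$ does not occur in $u$. Take $\theta_h=\gamma_j$ for $1\le h<j$, and $\theta_h=\lambda_j$ for $h\ge j$. The only letter of $\pi$ that $\gamma_j$ misses is at position $j$. The only one that $\lambda_j$ can miss is at position $j-1$. So this is a centibroom for $\pi u$ by $t$.

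Conversely, take a centibroom for $\pi u$ by $t$ consisting of anchors. We show by induction on $h\le m$ that $\theta_h\notin\{\gamma_1,\dots,\gamma_h\}$. The node $\gamma_h$ is excluded because it does not cover $\kappa_{h+1}$. For $h>1$, the node $\theta_{h-1}$ is some $\lambda_j$, or some $\gamma_j$ with $j\ge h$, and so cannot reach $\gamma_1,\dots,\gamma_{h-1}$. Thus $\theta_m=\lambda_j$ for some $j$. All later nodes equal $\lambda_j$, so $\kappa_j$ does not occur in $u$.

*Two hubs.* Join hubs $g_1$ and $g_2$, in both directions, to each of $v_1,\dots,v_m,\kappa_1,\dots,\kappa_m$ and $z$. Put $t=m+2$ and
$$b(v_j,g_1)=j,\qquad b(v_j,g_2)=m+1-j,$$
$$b(g_1,\kappa_j)=t-j,\qquad b(g_2,\kappa_j)=j+1,\qquad b(g_2,z)=1.$$
All other bounds are $t+1$. The trigger occurs at $\langle g_1,0\rangle$, and early messages lead from there to each $\langle v_i,1\rangle$.

By time $t$, the trigger node does not cover $z$, while every $\langle v_i,1\rangle$ does. Moreover, $\langle v_i,1\rangle$ covers $\kappa_j$ through $g_1$ exactly when $i<j$, and through $g_2$ exactly when $i>j$. Every other path from $v_i$ to $\kappa_j$ uses a channel of bound $t+1$.

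Take $\pi=z$. In a centibroom consisting of anchors, $\theta_1$ and all later nodes are one and the same $\langle v_i,1\rangle$. This node covers all of $u$ exactly when $\kappa_i$ does not occur in $u$, which gives (2). □

PROOF OF THEOREM 5. The deadline problem is in coNP. A path to $\alpha$ with $F(w)=\emptyset$ certifies a negative answer, and $F(w)$ is computable in polynomial time.

(a) Suppose that there are $n$ agents and that blocks have at most $\beta$ vertices. Each agent has at most one minimal node in $F(w)$. By Lemma 3 there are therefore at most $n(t+2)^\beta$ different sets $F(w)$.

For each trigger $e$ in the base of $\alpha$, go through the clusters in topological order. At each cluster, record the different sets $F(w)$ for the paths from $e$ that end there. Each is obtained by one reachability computation from $F(\varepsilon)$ or from a set recorded at a preceding cluster. The answer is positive exactly when the empty set is never recorded at the cluster of $\alpha$.

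For the protocol, agents forward at every step the triggers and delivery times that they have learned of. At time $t$, the agent $i$ of $\alpha$ solves the deadline problem for the behavior in which unknown triggers do not occur and unknown delays are maximal. Every centibroom for that behavior is one for the actual behavior. Conversely, an actual centibroom by $t$ for a path to $\alpha$ ends at a node covering $i$. It therefore lies, with its connecting chains, in the causal past of $\langle i,t\rangle$, and is known to $i$. So the answer is first positive at time $\tau(\alpha)$, and $i$ responds then.

(b) For every $r$, every sufficiently large 2-connected graph contains the cycle $C_r$ or $K_{2,r}$ as a topological minor [9, Proposition 9.4.2]. Hence $\mathcal H$ contains all cycles or all graphs $K_{2,r}$. By Lemma 4, it contains the topology of an $m$-selector for every $m$.

Given a CNF formula with clauses $1,\dots,m$, build a response ordering on the selector as follows.

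- The trigger is followed by a chain of responses spelling $\pi$.
- Then comes one stage per variable, each entirely preceding the next. A stage consists of two incomparable chains, one per literal. The chain of a literal has a response by $z$, followed by a response by $\kappa_j$ for each clause $j$ containing that literal.
- Last comes a response $\alpha$ by $z$.

Maximal paths to $\alpha$ correspond to truth assignments. The letter $\kappa_j$ occurs after $\pi$ exactly when the assignment satisfies clause $j$. By (2), $\tau(\alpha)\le t$ exactly when every assignment violates some clause. This proves coNP-hardness, also for rings with equal bounds.

Finally, an optimal protocol performs $\alpha$ exactly at time $\tau(\alpha)$. Simulating a polynomial-time one up to time $t$ would therefore decide satisfiability in polynomial time. □

## 6. CONCLUSIONS

The analysis of [7] describes the shape of a general coordination task as a collection of separate centibrooms, one for each path. Our results show that this multiplicity cannot in general be compressed. In the worst case every nontrivial prefix needs a timestamp of its own, even when a constant-factor slowdown is allowed. Checking all paths at once is easy when the blocks of the network have bounded size, and is coNP-complete on every other minor-closed class of topologies.

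Our communication lower bounds use auxiliary agents and asymmetric bounds, and we have not determined the message length needed on restricted topologies such as trees. Our hardness proof lets an agent perform several responses, and it would be interesting to know whether rings remain hard with one response per agent. A further direction is to find the counterpart of the prefix number for the explicit timing constraints of [10, 11].
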